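\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title[Total variation under relative log-concavity]{Total variation bounds under relative log-concavity: a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ and $\nu$ be probability measures on $\Z$, with $\nu$ log-concave with respect to $\mu$. Jaramillo and Melbourne stated two bounds for their total variation distance, built from the density $d\nu/d\mu$ at consecutive atoms $\ell,\ell+1$ of $\nu$. As printed, with an exponent $|k-\ell|$, these bounds can fail. We prove them with the exponent $k-\ell$, for every such $\ell$, by one application of the definition of concavity and one chain of inequalities. The proof also shows that the first bound implies the second. We then determine which values of the density at $\ell-1,\ell,\ell+1$ guarantee the printed form.
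\end{abstract}

\maketitle

\section{Introduction}

In this note we give a proof, a few lines long, of a corrected form of the main theorem of Jaramillo and Melbourne \cite[Theorem 2.1]{JM}. The theorem concerns probability measures $\mu,\nu$ on $\Z$ for which $\log\frac{d\nu}{d\mu}$ is concave. It estimates $d_{TV}(\mu,\nu)$ using the values of this density at two consecutive atoms of $\nu$. In \cite{JM} it is applied to binomial, Poisson and geometric approximation, with examples that include matroids and intrinsic volumes.

\medskip
\noindent Relative log-concavity was studied as an ordering of distributions by Whitt \cite{W}, and in connection with relative entropy by Yu \cite{Y}. Closer to our subject, D\"umbgen, Samworth and Wellner \cite[Proposition 1(a) and (2)]{DSW} show that a constant bound $\frac{d\nu}{d\mu}\leq\rho$ gives $d_{TV}(\mu,\nu)\leq 1-1/\rho$. D\"umbgen and Wellner \cite{DW} apply this to sums of Bernoulli variables. The theorem of \cite{JM} calls for a geometric sequence in place of the constant $\rho$.

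\medskip
\noindent The only earlier argument for the theorem that we know of is the one in \cite[Section 3]{JM}. It introduces a device for handling vanishing masses and four auxiliary sequences, and then goes through two checks of eight cases, two inductions and a reflection. None of these steps is needed. After subtracting an affine function, the logarithm of the density is concave and has two consecutive zeros, so it is nowhere positive on $\Z$. This treats both sides of $\ell$ and the vanishing masses at once. The two bounds, derived separately in \cite{JM}, then appear as successive terms of a single chain.

\medskip
\noindent The ingredients are not new. That a concave function lies below the extension of a chord is classical. The analogous tangent line is used by Jaramillo and Melbourne themselves in the continuous case \cite[Theorem 4.2]{JM}. The plan of summing a pointwise bound is also theirs, and for a constant bound it is that of \cite{DSW}. Our contribution is the direct discrete argument, the comparison between the two bounds, and the correction of the statement.

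\medskip
\noindent A correction is unavoidable, because \cite[Theorem 2.1]{JM} is false as printed. The exponent $|k-\ell|$ should be $k-\ell$, and an auxiliary inequality in the last assertion should be reversed. Remark \ref{rem:false} gives counterexamples on three points. With these two changes we prove every assertion of the theorem, with no additional hypothesis.

\medskip
\noindent The note is organized as follows. Section \ref{sec:discrete} states the theorem and compares it with the printed version. Section \ref{sec:proof} contains the whole proof, and can be read directly after the statement. Section \ref{sec:continuous} applies the same chain to densities on $\R$.

\section{The discrete regime}\label{sec:discrete}

Let $\mu,\nu$ be probability measures on $\Z$, with masses $p_k:=\mu[k]$ and $q_k:=\nu[k]$. Writing $x_+:=\max(x,0)$, their total variation distance is
\[
d_{TV}(\mu,\nu)=\sup_{A\subset\Z}\big(\nu[A]-\mu[A]\big)=\sum_{k}(q_k-p_k)_+ .
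\]
Suppose that $\nu\ll\mu$, and put $r_k:=q_k/p_k$ if $q_k>0$ and $r_k:=0$ otherwise. Exactly as in \cite{JM}, $\nu$ is called \emph{log-concave with respect to} $\mu$ if $\Phi(k):=\log r_k\in[-\infty,\infty)$ satisfies
\begin{equation}\label{eq:concave}
\Phi((1-\lambda)i+\lambda j)\geq(1-\lambda)\Phi(i)+\lambda\Phi(j)
\end{equation}
whenever $0<\lambda<1$ and $i$, $j$ and $(1-\lambda)i+\lambda j$ are integers.

\begin{Theorem}[Jaramillo--Melbourne, corrected]\label{thm:main}
Let $\mu,\nu$ be probability measures on $\Z$, with $\nu$ log-concave with respect to $\mu$. Fix $\ell\in\Z$ with $q_\ell q_{\ell+1}>0$, and set
\[
h_k:=\frac{q_\ell}{p_\ell}\left(\frac{p_\ell\, q_{\ell+1}}{p_{\ell+1}\,q_\ell}\right)^{k-\ell},\qquad k\in\Z.
\]
Then
\begin{equation}\label{eq:main}
d_{TV}(\mu,\nu)\;\leq\;\sum_k\Big(1-\frac1{h_k}\Big)_+q_k\;\leq\;\sum_k(h_k-1)_+\,p_k,
\end{equation}
where the last sum may be infinite. If moreover $p_\ell/p_{\ell+1}=q_\ell/q_{\ell+1}$, then $q_\ell/p_\ell\geq1$ and
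\begin{equation}\label{eq:matched}
d_{TV}(\mu,\nu)\;\leq\;1-\frac{p_\ell}{q_\ell}\;\leq\;\frac{q_\ell}{p_\ell}-1.
\end{equation}
\end{Theorem}

The assumption in \cite{JM} that $\mu$ has connected support is not required. The discrete applications in that paper invoke only the bounds in \eqref{eq:matched}, which the correction leaves unchanged.

The general bounds printed in \cite{JM} are
\begin{equation}\label{eq:printed}
d_{TV}(\mu,\nu)\leq\sum_k\Big(1-\frac1{\tilde h_k}\Big)_+q_k
\qquad\text{and}\qquad
d_{TV}(\mu,\nu)\leq\sum_k(\tilde h_k-1)_+\,p_k,
\end{equation}
where $\tilde h_k:=r_\ell(r_{\ell+1}/r_\ell)^{|k-\ell|}$. The next result identifies how much of this version is true. It plays no part in the proof of Theorem \ref{thm:main}.

\begin{Corollary}[The bounds with an absolute value]\label{cor:printed}
Let $\mu,\nu,\ell$ be as in Theorem \ref{thm:main}. Both inequalities in \eqref{eq:printed} hold if
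\begin{equation}\label{eq:condition}
r_{\ell-1}\leq r_{\ell+1}\qquad\text{or}\qquad r_{\ell-1}\leq\min(1,r_\ell).
\end{equation}
If \eqref{eq:condition} fails, then both inequalities fail for some pair $\mu',\nu'$ that satisfies the same hypotheses, has the same values $r_{\ell-1},r_\ell,r_{\ell+1}$, and in which $\mu'$ has connected support.
\end{Corollary}

\begin{Remark}
Condition \eqref{eq:condition} holds when $\ell$ is the smallest atom of $\nu$. It also holds when $r_\ell\leq r_{\ell+1}$, since $r_{\ell-1}r_{\ell+1}\leq r_\ell^2$. In the latter case $h_k\leq\tilde h_k$, so \eqref{eq:main} is at least as strong as \eqref{eq:printed}.
\end{Remark}

\begin{Remark}[Counterexamples to the printed statement]\label{rem:false}
Let $\mu$ be uniform on $\{0,1,2\}$.

(i) Take $(q_0,q_1,q_2)=(\frac12,\frac13,\frac16)$ and $\ell=1$. The density $(\frac32,1,\frac12)$ is log-concave and $\tilde h_k=2^{-|k-1|}\leq1$. Both sums in \eqref{eq:printed} therefore vanish, whereas $d_{TV}(\mu,\nu)=\frac16$. The sums in \eqref{eq:main} equal $\frac14$ and $\frac13$.

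(ii) Take $(q_0,q_1,q_2)=(\frac12,\frac12,0)$ and $\ell=0$. Then $p_0/p_1=q_0/q_1$ and $p_0/q_0=\frac23$, contrary to the inequality $p_\ell/q_\ell\geq1$ asserted in \cite{JM}. Here the first inequality in \eqref{eq:matched} is an equality.

Theorem \ref{thm:main} appears to be the intended statement. Steps I and II of \cite[Section 3]{JM} both reach the first bound with the exponent $k-\ell$, and the absolute value enters the exponent only in the closing displays. Moreover, the continuous analogue \cite[Theorem 4.2]{JM} has a signed exponent, and has the auxiliary inequality in the direction given here.
\end{Remark}

\begin{proof}[Proof of Corollary \ref{cor:printed}]
We use \eqref{eq:pointwise} and \eqref{eq:chain} from the next section. Write $(a,b,c):=(r_{\ell-1},r_\ell,r_{\ell+1})$. For $k\geq\ell$ we have $r_k\leq h_k=\tilde h_k$. For $k<\ell$ we have
\[
r_k\leq b\,(a/b)^{\ell-k}.
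\]
Indeed, if $a>0$ this is \eqref{eq:pointwise} with $\ell-1$ in place of $\ell$, and if $a=0$ then \eqref{eq:concave} forces $r_k=0$. The right side is at most $\tilde h_k$ if $a\leq c$, and at most $1$ if $a\leq\min(1,b)$. Thus, under \eqref{eq:condition}, $q_k/\tilde h_k\leq p_k$ for every $k$ with $q_k>p_k$. Running the chain \eqref{eq:chain} over these $k$, with $\tilde h$ in place of $h$, gives \eqref{eq:printed}, because the omitted terms are nonnegative.

Suppose now that \eqref{eq:condition} fails. Then $a>c$, and $b^2\geq ac$ gives $b>c$. If $a\leq1$, then $b<a\leq 1$, so $\tilde h_k\leq b<1$ for all $k$. Both sums in \eqref{eq:printed} vanish, although the measures differ at $\ell$. We may take $\nu'=\nu$, whose support is an interval by \eqref{eq:concave}, and obtain $\mu'$ by moving any mass of $\mu$ outside this interval to a point adjacent to it.

If $a>1$, choose $m\geq\ell+2$ with $\tilde h_m\leq1$. For small $\varepsilon>0$, let $\mu'$ put mass $(1-(b+c)\varepsilon)/a$ at $\ell-1$, mass $\varepsilon$ at each of $\ell,\dots,m-1$, and the remaining positive mass at $m$. Let $d\nu'/d\mu'$ equal $a,b,c$ at $\ell-1,\ell,\ell+1$ and zero elsewhere. Then $\nu'$ is a probability measure, log-concave with respect to $\mu'$. As $\varepsilon\to0$, the distance $d_{TV}(\mu',\nu')$ tends to $1-1/a$, while the sums in \eqref{eq:printed} tend to the strictly smaller numbers $(1-1/c)_+$ and $(c-1)_+/a$.
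\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Since $\log h_k$ is affine in $k$, the function $g(k):=\Phi(k)-\log h_k$ satisfies \eqref{eq:concave}. It vanishes at $\ell$ and $\ell+1$. For any other integer $k$, one of these two zeros lies strictly between $k$ and the other zero, so \eqref{eq:concave} gives $0\geq\lambda g(k)$ for some $\lambda\in(0,1)$. Hence $g\leq0$, and so
\begin{equation}\label{eq:pointwise}
q_k/h_k\leq p_k\qquad\text{for all }k\in\Z.
\end{equation}
Using this twice,
\begin{equation}\label{eq:chain}
\sum_k(q_k-p_k)_+\leq\sum_k\Big(q_k-\frac{q_k}{h_k}\Big)_+
=\sum_k(h_k-1)_+\frac{q_k}{h_k}\leq\sum_k(h_k-1)_+\,p_k,
\end{equation}
which is \eqref{eq:main}. If $p_\ell/p_{\ell+1}=q_\ell/q_{\ell+1}$, then $h_k=q_\ell/p_\ell$ for all $k$. Summing \eqref{eq:pointwise} shows that this constant is at least $1$, and \eqref{eq:main} becomes \eqref{eq:matched}.
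\end{proof}

\section{The continuous regime}\label{sec:continuous}

On $\R$ the chord is replaced by a tangent, as in \cite{JM}. The chain \eqref{eq:chain} then yields both bounds of \cite[Theorem 4.2]{JM} and orders them. The second derivative used in the proof given there is unnecessary.

\begin{Theorem}\label{thm:cont}
Let $\mu,\nu$ be probability measures on $\R$ with Lebesgue densities $f_\mu$ and $f_\nu=e^{\Phi}f_\mu$, where $\Phi:\R\to[-\infty,\infty)$ is concave. Let $z$ be a point at which both densities are positive and differentiable, and set
\[
\sigma:=\frac{f_\nu'(z)}{f_\nu(z)}-\frac{f_\mu'(z)}{f_\mu(z)},
\qquad
h(x):=\frac{f_\nu(z)}{f_\mu(z)}\,e^{\sigma(x-z)}.
\]
Then
\[
d_{TV}(\mu,\nu)\leq\int_\R(1-1/h)_+\,d\nu\leq\int_\R(h-1)_+\,d\mu.
\]
If $\sigma=0$, then $h(z)\geq1$ and $d_{TV}(\mu,\nu)\leq1-1/h(z)\leq h(z)-1$.
\end{Theorem}

\begin{proof}
The function $\log h$ is the tangent to the concave function $\Phi$ at $z$, so $f_\nu/h\leq f_\mu$. Now apply \eqref{eq:chain} with densities and integrals in place of masses and sums. If $\sigma=0$, then $h$ is constant, and integrating $f_\nu/h\leq f_\mu$ gives $h\geq1$.
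\end{proof}

\begin{thebibliography}{9}

\bibitem{DSW}
L.~D\"umbgen, R.~J. Samworth and J.~A. Wellner.
Bounding distributional errors via density ratios.
\emph{Bernoulli} 27 (2021), 818--852. arXiv:1905.03009.

\bibitem{DW}
L.~D\"umbgen and J.~A. Wellner.
The density ratio of Poisson binomial versus Poisson distributions.
\emph{Statist. Probab. Lett.} 165 (2020), 108862. arXiv:1910.03444.

\bibitem{JM}
A.~Jaramillo and J.~Melbourne.
Quantitative limit theorems via relative log-concavity.
arXiv:2210.11632, version of October 2022.

\bibitem{W}
W.~Whitt.
Uniform conditional variability ordering of probability distributions.
\emph{J. Appl. Probab.} 22 (1985), 619--633.

\bibitem{Y}
Y.~Yu.
Relative log-concavity and a pair of triangle inequalities.
\emph{Bernoulli} 16 (2010), 459--470.

\end{thebibliography}

\end{document}
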